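# On the local analysis of singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal factor, all the singular values of $A+\sigma G$, where $A$ is any real $m\times n$ matrix, $m\ge n$, and $G$ is standard Gaussian. An explicit parameter $K$ governs the finer behavior of the smallest one. It is deterministic to first order when $K+m-n\to\infty$, and it has the limit law of the centered case when $K\to0$ with $m-n$ fixed. This evaluates the expected logarithm of the matrix condition number around every base point, with bounded error in general and vanishing error in these two regimes.

## 1 Introduction

In 1988 A. Edelman [9] found how close to singular a random matrix is. If $G$ is an $n\times n$ matrix of independent standard real Gaussians and $s_1(G)$ is its smallest singular value, then
$$\lim_{n\to\infty}\mathbb P\{\sqrt n\,s_1(G)>t\}=e^{-t-t^2/2}.\tag{1}$$
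Three years later S. Szarek [16] showed that the $k$th smallest singular value has order $k/\sqrt n$. With smoothed analysis the attention moved to $A+\sigma G$. The bounds of Wschebor [20] and of Sankar, Spielman and Teng [13] say that no center $A$ makes $s_1$ much smaller than $A=0$ does. They do not distinguish one center from another.

Cucker and Krick [7] proposed to keep the center fixed, and called this *local analysis*. For a conic condition number $\mathscr C(x)=\|x\|/d(x,\Sigma)$, they bound the average of $\ln\mathscr C$ around $\bar x$ in terms of the dimension, the degree of $\Sigma$, the noise level $\sigma$ and $\mathscr C(\bar x)$. They ask three things of such a bound:

- **(LA0)** at the worst centers it behaves like the smoothed bound;
- **(LA1)** for $\sigma\to0$ it gives $\ln\mathscr C(\bar x)$;
- **(LA2)** for $\sigma\to\infty$ it gives the average-case bound.

Between the extremes, these data do not determine the local average, even for matrix inversion, where $\mathscr C(A)=\|A\|_F/s_1(A)$. The matrices
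$$\operatorname{diag}(1,\dots,1,\sqrt{3n-2})\qquad\text{and}\qquad\operatorname{diag}(1,2,\dots,2)\tag{2}$$
have the same Frobenius norm and the same $\mathscr C$. Yet for $\sigma^2=2/n$ their local averages differ by $\ln n+O(1)$ (Section 5).

Our goal is to compute the local average itself, for every real matrix and every noise level. Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $a_1\le\dots\le a_n$. For $1\le k\le n$ put
$$r_k=m-n+k,\qquad \delta_k(w)=1-\sigma^2\sum_{i=k}^n\frac1{a_i^2-w},$$
$$\Lambda_k^2=\max\big\{w\,\delta_k(w)^2+r_k\sigma^2\delta_k(w)\ :\ w<a_k^2,\ \delta_k(w)>0\big\}.\tag{3}$$
The maximum is attained at a single point $w_*$, and $K_k=r_k+2w_*\delta_k(w_*)/\sigma^2$ is positive. Let $s_1\le\dots\le s_n$ be the singular values of $A+\sigma G$.

Theorem 3.1 gives a universal constant $C$ such that
$$\mathbb P\{\Lambda_k/t\le s_k\le t\Lambda_k\ \text{ for all }k\}\ge1-C/t\qquad(t\ge1).$$
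Theorems 4.1 and 4.2 remove the constant for $s_1$ in two regimes. Along any sequence of pairs $(A,\sigma)$:

- if $K_1+m-n\to\infty$, then $s_1/\Lambda_1\to1$ in probability;
- if $K_1\to0$ and $m-n$ is fixed, then any fixed number of the smallest singular values, divided by $\Lambda_1$, have the same joint limit law as for $A=0$.

Neither statement needs a bound on $\|A\|$ or any regularity of its spectrum. Theorem 5.1 deduces that
$$\mathbb E\ln\mathscr C(A+\sigma G)=\ln\frac{\sqrt{\|A\|_F^2+mn\sigma^2}}{\Lambda_1}+O(1).$$
The last term tends to $0$ in the first regime. For square matrices it tends to $0.15\ldots$ in the second. When $m-n$ is bounded and $K_1$ stays away from $0$ and $\infty$, we obtain the order of magnitude but no limit law. Only real isotropic Gaussian noise is treated.

The question of estimating $s_1(A+G)$ from the spectrum of $A$ appears in Tikhomirov's survey [18]. Cipolloni, Erdős and Schröder [6] found the optimal lower bound for scalar centers inside and at the edge of the circular law. M. and T. Shcherbina [14] treated more general centers, with complex noise and under regularity assumptions. The closest work is the recent preprint of Hu, Song and Wu [10] on the least singular value of shifted Gaussian matrices. Only excerpts of it were available to us, and we claim no priority for the order of magnitude of $s_1$. The contributions we put forward are the simultaneous estimate of the whole spectrum, in all shapes, and the two limit theorems.

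With $m-n$ in place of $r_1$, the function in (3) for $k=1$ is the one that describes the limiting support in the information-plus-noise model [8, 11]. General nonasymptotic comparisons with that model [2] have additive errors larger than $\sigma$, whereas $s_1$ may be of order $\sigma/\sqrt n$. The limit law was obtained by Che and Lopatto [5] for centers whose singular values have a regular density near zero.

Our main tool is to reweight the law of $M=A+\sigma G$ by $e^{-\|Mx\|^2/2}$. This is an instance of the planting technique used for random constraint satisfaction problems [1]. The reweighting changes $M$ only in the direction $x$, and its total mass is explicit.

## 2 Notations and preliminaries

We write $\nu=m-n$. For a matrix $B$, the eigenvalues of $B^TB$ in increasing order are $\lambda_i(B)=s_i(B)^2$, and
$$F_B(z)=\operatorname{Tr}(B^TB-z)^{-1}.$$
By interlacing, for $y>0$ the value $F_B(-y)$ changes by at most $1/y$ when we delete a row or a column of $B$, or restrict $B$ to a hyperplane. The leading $k\times k$ block of a matrix $P$ is $P_{[k]}$. A *Gaussian matrix* has independent $N(0,1)$ entries. The letters $c,C$ stand for positive universal constants.

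Replacing $(A,\sigma)$ by $(A/\sigma,1)$ divides $s_k$ and $\Lambda_k$ by $\sigma$ and preserves $K_k$. Hence **in Sections 2 to 4 all computations are done with $\sigma=1$**, and $M=A+G$. By orthogonal invariance we take $A$ diagonal, with $A_{ii}=a_i$.

On the domain in (3), $\delta_k$ is a concave decreasing bijection onto $(0,1)$. Its inverse $w(\delta)$ is also concave and decreasing. The derivative of $w(\delta)\delta^2+r_k\delta$ is
$$\delta\,\big(\delta w'(\delta)+2w(\delta)+r_k/\delta\big),$$
and the second factor decreases strictly from $+\infty$ to $-\infty$. So there is a unique maximizer $w_*$. When $k$ is fixed we drop it from $r_k,K_k,\Lambda_k$ and put
$$\delta_*=\delta_k(w_*),\qquad q=-\delta_k'(w_*)=\sum_{i\ge k}(a_i^2-w_*)^{-2}.$$
The critical point equation and the definition of $K$ give
$$K=\frac{\delta_*^2}{q},\qquad w_*\delta_*=\frac{K-r}2,\qquad\Lambda^2=\delta_*\,\frac{K+r}2.\tag{4}$$
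For $A=0$ we have $w(\delta)=-(n-k+1)/(1-\delta)$, and the maximum is elementary. For general $A$ the function $w(\delta)$ exceeds this one by an amount in $[0,a_n^2]$. Therefore
$$0\le\Lambda_k^2-\big(\sqrt{m+1}-\sqrt{n-k+1}\big)^2\le a_n^2.\tag{5}$$

We need three facts about Gaussians. The first is Śniady's comparison theorem [15], in the real form given in [4] and [3, Corollary 1.16].

**Lemma 2.1.** *If $A',A\in\mathbb R^{m\times n}$ satisfy $s_i(A')\le s_i(A)$ for all $i$, then $\mathbb P\{s_1(A'+G)\le s\}\ge\mathbb P\{s_1(A+G)\le s\}$ for all $s$.*

**Lemma 2.2.** *Let $f$ be the density of $Q=\sum_{i=1}^nc_i\xi_i^2$, where $c_i>0$ and the $\xi_i$ are independent $N(0,1)$. There is $x_0\in[\mathbb EQ-2\max_ic_i,\ \mathbb EQ]$ such that $f$ is nondecreasing to the left of $x_0$ and nonincreasing to its right.*

*Proof.* In polar coordinates, for $x>0$,
$$f(x)=\text{const}\cdot x^{n/2-1}\int_{\mathbb S^{n-1}}\exp\Big(-\frac x2\sum_i\frac{e_i^2}{c_i}\Big)\,de.$$
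For $n\le2$ we can thus take $x_0=0$.

Let $n\ge3$. A sum of independent gamma variables is self-decomposable, and self-decomposable laws are unimodal by Yamazato's theorem [21]. Since $f(0+)=0$, the mode $x_0$ is positive and $f'(x_0)=0$. Let $f_i$ be the density of $Q$ after reweighting by $\xi_i^2$. This turns the $\chi_1^2$ variable $\xi_i^2$ into a $\chi_3^2$ variable. So $f_i$ is the convolution of $f$ with a probability density, and $f_i\le f(x_0)$. The polar formula gives
$$xf=\sum_ic_if_i,\qquad xf'=\Big(\frac n2-1\Big)f-\frac12\sum_if_i.$$
Hence the nonnegative numbers $p_i=1-f_i(x_0)/f(x_0)$ satisfy $\sum p_i=2$ and $\sum c_ip_i=\mathbb EQ-x_0$. ∎

**Lemma 2.3.** *Let $B,W$ be deterministic with $\|W\|\le1$, and let $G$ be Gaussian with $k$ columns. For $t\ge0$, with probability at least $1-2e^{-t^2/2}$, all unit vectors $v\in\mathbb R^k$ satisfy*
$$\Big|\,\|(B+WG)v\|-\sqrt{\|Bv\|^2+\|W\|_F^2}\,\Big|\le C(\sqrt k+t).$$

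*Proof.* The matrix deviation inequality [19, Theorem 11.1.5] gives
$$\mathbb E\sup_{\|v\|=1}\big|\|WGv\|-\mathbb E\|WGv\|\big|\le C\sqrt k.$$
The supremum is a 1-Lipschitz function of $G$. Also $0\le\|W\|_F-\mathbb E\|WGv\|\le1$, since $\|WGv\|$ has variance at most 1. Gaussian concentration now settles the case $B=0$, with failure probability $e^{-t^2/2}$.

In general, let $\Pi$ be the orthogonal projection onto the range of $B$. Then $\|\Pi W\|_F\le\sqrt k$ and
$$\|(B+WG)v\|^2=\|Bv+\Pi WGv\|^2+\|(I-\Pi)WGv\|^2.$$
Apply the first case to $\Pi W$ and to $(I-\Pi)W$. ∎

## 3 The general case

This section proves the estimate that holds for all centers.

**Theorem 3.1.** *Let $A\in\mathbb R^{m\times n}$, $m\ge n$, $\sigma>0$ and $1\le k\le n$. The $k$th smallest singular value of $A+\sigma G$ satisfies*
$$\mathbb P\{s_k\le t\Lambda_k\}\le3(4t)^{r_k}\quad(t>0),\qquad\mathbb P\{s_k\ge t\Lambda_k\}\le e^{-ct(K_k+r_k)}\quad(t\ge C).$$
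*In particular, $Z=\max_k|\ln(s_k/\Lambda_k)|$ satisfies $\mathbb P\{Z>\ln t\}\le C/t$ for all $t\ge1$.*

Both tails come from one construction. For $B\in\mathbb R^{m\times n}$, the image of the measure $e^{-\|Bx\|^2/2}dx$ under $x\mapsto\|x\|^2$ has density
$$h_B(\phi)=\frac12\,\phi^{n/2-1}\int_{\mathbb S^{n-1}}e^{-\phi\|Be\|^2/2}\,de\qquad(\phi>0).$$
In a basis of singular vectors that measure is a product. So $h_B$ is the convolution of the $n$ functions $\phi^{-1/2}e^{-\lambda_i(B)\phi/2}$. We write $\bar h=\mathbb Eh_M$.

**Lemma 3.2.**

*(a) For $x\in\mathbb R^n$ let $D_x=(I+xx^T)^{-1/2}$ and $M_x=(AD_x+G)D_x$. The law of $M$, reweighted by $e^{-\|Mx\|^2/2}$ and normalized, is the law of $M_x$. Moreover, $M_x=M$ on $x^\perp$.*

*(b) Let $w<a_1^2$ with $\delta=\delta_1(w)>0$. Let $f$ be the density of $\sum_i\xi_i^2/(a_i^2-w)$, whose mean is $1-\delta$. In the variable $\theta=\delta(1+\phi)$,*
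$$\bar h(\phi)=\mathrm{const}\cdot\theta^{-(\nu+2)/2}\,e^{w\delta/(2\theta)}\,f(1-\delta/\theta).$$

*Proof.* Write $x=\sqrt\phi\,e$ with $\|e\|=1$. The vector $Me\sim N(Ae,I)$ is independent of the restriction of $M$ to $e^\perp$. Completing the square shows that the weight changes its law to $N\big(Ae/(1+\phi),\,I/(1+\phi)\big)$. This is the law of $M_xe$, which proves (a).

The same computation gives
$$\mathbb Ee^{-\|Mx\|^2/2}=(1+\phi)^{-m/2}\exp\Big(-\frac{\phi\|Ae\|^2}{2(1+\phi)}\Big).$$
Integrating over $e$ we get $\bar h(\phi)=(1+\phi)^{-(\nu+2)/2}h_A(g)$, where $g=\phi/(1+\phi)=1-\delta/\theta$. Since $h_A(g)$ is proportional to $e^{-wg/2}f(g)$, (b) follows. ∎

### 3.1 The lower bound

**Proposition 3.3.** *Let $k=1$ and $E=(K+r)/2$. For $t>0$ the event $\mathcal E=\{s_1(M)\le t\Lambda\}$ satisfies $\mathbb P(\mathcal E)\le3(4t)^r$. If $1+1/E\le1/t$, it also satisfies*
$$\mathbb P(\mathcal E)\le2\sqrt{eE/t}\;e^{-E(1-t)^2/2}.\tag{6}$$

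*Proof.* Since $\|D_x\|\le1$, we have $s_1(M_x)\le s_1(AD_x+G)$ and $s_i(AD_x)\le a_i$. By Lemmas 2.1 and 3.2(a), reweighting by $e^{-\|Mx\|^2/2}$ can only increase the probability of $\mathcal E$. Integrating over the direction of $x$ gives
$$\mathbb E\big[h_M(\phi)\mathbf 1_{\mathcal E}\big]\ge\bar h(\phi)\,\mathbb P(\mathcal E).\tag{7}$$

Next we show that $h_M$ cannot decay quickly on $\mathcal E$. Let $\phi_0<\phi_1\le\phi_2$, and read $x_+^{-1/2}$ as $0$ for $x\le0$. For every $y$,
$$\int_{\phi_0}^{\phi_1}(\phi-y)_+^{-1/2}d\phi\le2\sqrt{(\phi_1-\phi_0)(\phi_2-\phi_0)}\;(\phi_2-y)_+^{-1/2}.$$
For $y\ge\phi_0$ this is seen by computing the integral. For $y<\phi_0$ it follows from $\frac{\phi_2-y}{\phi-y}\le\frac{\phi_2-\phi_0}{\phi-\phi_0}$. Now $e^{\lambda_1(M)\phi/2}h_M(\phi)$ is the convolution of $\phi_+^{-1/2}$ with a positive measure. Hence, on $\mathcal E$ and for $\phi_0>0$,
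$$\int_{\phi_0}^{\phi_1}h_M\le2\sqrt{(\phi_1-\phi_0)(\phi_2-\phi_0)}\;e^{t^2\Lambda^2(\phi_2-\phi_0)/2}\,h_M(\phi_2).\tag{8}$$

Use Lemma 3.2(b) with $w=w_*$. Put $\omega=w_*\delta_*=E-r>-r/2$ and $\psi(\theta)=\theta^{-(r+1)/2}e^{\omega/(2\theta)}$. For $\theta\ge1$,
$$-2\frac{\psi'(\theta)}{\psi(\theta)}=\frac{r+1}\theta+\frac\omega{\theta^2}\ge\frac E{\theta^2}.\tag{9}$$
So $\psi$ decreases on $[1,\infty)$. By Lemma 2.2, $f(1-\delta_*/\theta)$ is nonincreasing there too. Let $\phi_0,\phi_1,\phi_2$ correspond to $1<\theta_1\le\theta_2$. Then (7), (8) and $\Lambda^2=\delta_*E$ yield
$$\mathbb P(\mathcal E)\le2\sqrt{\frac{\theta_2-1}{\theta_1-1}}\;e^{t^2E(\theta_2-1)/2}\,\frac{\psi(\theta_2)}{\psi(\theta_1)}.$$

For the first bound we may assume $t\le1/4$. Take $\theta_1=2$ and $\theta_2=1/(4t^2)\ge4$. With $\alpha=\frac14-\frac1{2\theta_2}\in[\frac18,\frac14]$ we obtain
$$\mathbb P(\mathcal E)\le2\sqrt2\,(8t^2)^{r/2}e^{(\omega+r)/8-\alpha\omega}\le2\sqrt2\,\big(\sqrt8\,e^{3/16}t\big)^r\le3(4t)^r.$$
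For (6), take $\theta_1=1+1/E$ and $\theta_2=1/t$, and use the consequence $\psi(\theta_2)/\psi(\theta_1)\le\exp\big(-\frac E2(\theta_1^{-1}-\theta_2^{-1})\big)$ of (9). ∎

### 3.2 The upper bound

We first estimate the resolvent $R(z)=(M^TM-z)^{-1}$ on the negative axis. The error depends on a single number $N$, and not on the dimensions.

**Proposition 3.4.** *Let $u>0$, $\delta=\delta_1(-u^2)$, $N=u^2\delta-\nu$ and $y=N\delta$. Let $1\le k\le n$ and $0<\varepsilon\le c$, and assume $\varepsilon^2N\ge k$. With probability at least $1-Ce^{-\varepsilon^2N/2}$,*
$$\big|\delta\,(1+F_M(-y))-1\big|\le C\varepsilon\tag{10}$$
*and, with $T=\delta^{-1}\operatorname{diag}\big((a_i^2+u^2)^{-1}\big)_{i\le k}$,*
$$(1-C\varepsilon)\,T\preceq R(-y)_{[k]}\preceq(1+C\varepsilon)\,T.\tag{11}$$

*Proof.* Each estimate below fails with probability at most $Ce^{-\varepsilon^2N/2}$. Lemma 2.3 is always used with $t=\varepsilon\sqrt N$.

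Consider the probability measure on pairs $(x,B)$ proportional to
$$e^{-\|Bx\|^2/2-y\|x\|^2/2}\,dx\ \mathbb P\{M\in dB\}.$$
By Lemma 3.2(a), we can realize it by drawing $x$ from its marginal, independently of $G$, and setting $B=M_x$. We estimate $\|x\|$ in two ways.

The density of $\|x\|^2$ is proportional to $\bar h(\phi)e^{-y\phi/2}$. By Lemma 3.2(b) with $w=-u^2$, the density of $\ell=\ln\big(\delta(1+\|x\|^2)\big)$ is proportional to
$$e^{-V(\ell)}f(1-\delta e^{-\ell}),\qquad V(\ell)=\tfrac12\big(\nu\ell+Ne^\ell+(N+\nu)e^{-\ell}\big).$$
Here $V'(0)=0$ and $V''\ge N$. The weights $1/(a_i^2+u^2)$ are at most $\delta/N$. By Lemma 2.2, the factor $f(1-\delta e^{-\ell})$ is therefore nonincreasing for $\ell\ge0$ and nondecreasing for $\ell\le-2/N$. On each of these half-lines, the conditional law of the distance to the endpoint is then stochastically dominated by $|N(0,1/N)|$, because the ratio of the two densities is nonincreasing. Thus $|\ell|\le\varepsilon+2/N$, that is,
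$$y(1+\|x\|^2)=N(1+O(\varepsilon)).$$

Given $B$, the vector $x$ has law $N(0,(B^TB+y)^{-1})$. Lemma 2.3 gives $\sqrt y\,\|x\|=\sqrt{yF_B(-y)}+O(\varepsilon\sqrt N)$. Also $|F_B(-y)-F_M(-y)|\le2/y$, since $B=M$ on $x^\perp$. Comparing the two estimates, we get
$$y(1+F_M(-y))=N(1+O(\varepsilon)),\tag{12}$$
which is (10).

For (11), write $M=[M_1,M_2]$, where $M_1=A_1+G_1$ consists of the first $k$ columns. The first $k$ rows of $M_2$ form a Gaussian matrix $G_{12}$. Call the remaining block $M_{22}$. With $P=(I+M_2M_2^T/y)^{-1}$, the Schur complement formula gives
$$\big(R(-y)_{[k]}\big)^{-1}=y+M_1^TPM_1,\qquad(P_{[k]})^{-1}=I+G_{12}(M_{22}^TM_{22}+y)^{-1}G_{12}^T.$$
By (12), interlacing and $k\le\varepsilon^2N$,
$$y(1+F_{M_{22}}(-y))=N(1+O(\varepsilon)),$$
$$y+\operatorname{Tr}P=\nu+k+y(1+F_{M_2}(-y))=\delta u^2(1+O(\varepsilon)).$$
Condition on $M_{22}$ and apply Lemma 2.3 to $G_{12}^T$, with $W=\sqrt y\,(M_{22}^TM_{22}+y)^{-1/2}$ and $B=0$. It shows that all eigenvalues of $y(P_{[k]})^{-1}$ are $N(1+O(\varepsilon))$. So those of $P_{[k]}$ are $\delta(1+O(\varepsilon))$.

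Now condition on $M_2$ and apply the lemma to $G_1$, with $W=P^{1/2}$ and $B=P^{1/2}A_1$. For all unit vectors $v$,
$$\big(y+\|P^{1/2}M_1v\|^2\big)^{1/2}=\big(y+\operatorname{Tr}P+\|P^{1/2}A_1v\|^2\big)^{1/2}+O(\varepsilon\sqrt N).$$
The vector $A_1v$ is supported on the first $k$ coordinates, and $N\le\delta u^2$. Hence the square of the right side is $\delta(u^2+\|A_1v\|^2)(1+O(\varepsilon))$. This is (11). ∎

We will compare (11) at two points, which the next lemma selects.

**Lemma 3.5.** *Fix $k$ and put $S=K+r$. For $L\ge2$ let $u_L>0$ solve $u^2\delta_1(-u^2)=LS$, and let $d_L=\delta_1(-u_L^2)$. Then:*

*(a) $d_L\le7L\delta_*$;*

*(b) for $L'=10^6L$ and all $i\le k$, $\ d_{L'}(a_i^2+u_{L'}^2)\ge7\,d_L(a_i^2+u_L^2)$.*

*Proof.* The function $u^2\delta_1(-u^2)$ is at most $u^2$, tends to infinity, and increases where it is positive. So $u_L$ is well defined, and $u_L$ and $d_L$ increase with $L$. Write $u,d$ for $u_L,d_L$. Since $k\le S$,
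$$d\le\delta_k(-u^2)\le d+k/u^2\le2d.\tag{13}$$
By concavity of $\delta_k$ and (4),
$$d\le\delta_*+q(w_*+u^2)\le\tfrac32\delta_*+qu^2.\tag{14}$$
Moreover $-u^2<w_*$, since otherwise $LS\le u^2\delta_k(-u^2)\le|w_*|\delta_*\le r/2$.

(a) If $K\le r/2$, then $u^2>|w_*|\ge S/(6\delta_*)$, so $d=LS/u^2\le6L\delta_*$. If $K>r/2$, then $S\le3K$, and $d\ge\delta_*/2$ by (13). Thus $qu^2\le6L\delta_*$, and (14) applies.

(b) By (a), $u^2\ge S/(7\delta_*)$. With (4) and (14), this gives
$$w_*\le4u^2,\qquad d\le12\,qu^2.$$
Write $u',d'$ for $u_{L'},d_{L'}$, so that $d'u'^2=10^6du^2$. The claim is clear if $d'\ge7d$, and also if $a_k^2\le u'^2/14$.

Suppose both fail. Then $u'^2$ and $a_k^2$ both exceed $10^4u^2$. For $w\in[-10^4u^2,-u^2]$ and $i\ge k$ we have $a_i^2-w\le2a_i^2\le4(a_i^2-w_*)$, and so $|\delta_k'(w)|\ge q/16$. By (13) for $L'$,
$$2d'\ge\delta_k(-10^4u^2)\ge\frac{9999}{16}\,qu^2>14d.$$
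This contradicts $d'<7d$. ∎

*Proof of Theorem 3.1.* Delete the first $k-1$ columns of $M$. The smallest singular value of what remains is at most $s_k(M)$, and the numbers $r_1,\Lambda_1$ of its center are $r_k,\Lambda_k$. Proposition 3.3 gives the lower tail.

For the upper tail, fix $\varepsilon$ in Proposition 3.4 so that $C\varepsilon\le1/2$, and let $L\ge2/\varepsilon^2$. Apply that proposition at $u_L$ and at $u_{L'}$, obtaining $y,T$ and $y',T'$. In both cases $N\ge LS/2\ge k/\varepsilon^2$. Lemma 3.5(b) says that $T\succeq7T'$. So, with probability at least $1-Ce^{-cLS}$,
$$\big(R(-y)-2R(-y')\big)_{[k]}\succeq\tfrac12T-3T'\succ0.$$
Then at least $k$ of the numbers $\frac1{\lambda_i+y}-\frac2{\lambda_i+y'}$ are positive, which forces $\lambda_k<y'$. By Lemma 3.5(a) and (4),
$$y'\le L'S\,d_{L'}\le14L'^2\Lambda_k^2.$$
Taking $L=t/(4\cdot10^6)$ proves the upper tail. The bound on $Z$ follows by summing over $k$, since $r_k\ge k$. ∎

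## 4 The two extreme cases

We now consider a sequence of pairs $(A,\sigma)$, of varying sizes, and omit its index. The symbols $r,K,\Lambda,w_*,\delta_*,q$ refer to $k=1$.

### 4.1 Concentration

**Theorem 4.1.** *If $K_1+m-n\to\infty$, then $s_1(A+\sigma G)/\Lambda_1\to1$ in probability.*

*Proof.* The lower bound is (6). If the upper bound fails, then for some $\eta>0$ and along a subsequence, the probability that $\lambda_1(M)\ge(1+\eta)\Lambda^2$ stays bounded away from zero. On that event the resolvent is analytic beyond $\Lambda^2$. We show that its deterministic approximation is not.

Put $b_i=K/(\delta_*(a_i^2-w_*))$, so that $\sum b_i^2=K$ by (4). With $w=w_*+Kv/\delta_*$, define
$$d(v)=\frac{\delta_1(w)}{\delta_*}=1-\frac1K\sum_i\frac{b_i^2\,v}{1-b_iv},$$
$$\zeta(v)=\frac{w\delta_1(w)^2+\nu\delta_1(w)}{\Lambda^2}=\frac{(K-r+2Kv)\,d(v)^2+2\nu\,d(v)}{K+r}.$$
For $\operatorname{Re}v\le0$ we have $|d(v)-1|\le|v|$. For real $v<0$ we have $d(v)\ge1$, and $\zeta(v)\le1$ by (3).

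Pass to a subsequence along which $b_1$ has a limit in $[0,\infty]$ and $K/(K+r)\to\chi$. By Montel's theorem we may also assume that $d\to d_\infty$ locally uniformly on $\operatorname{Re}v<0$. Then $\zeta$ converges to
$$\zeta_\infty=(2\chi-1+2\chi v)\,d_\infty^2+2(1-\chi)\,d_\infty.$$
Both $d_\infty(v)$ and $\zeta_\infty(v)$ tend to $1$ as $v\uparrow0$.

There is an open interval $J\subset(-\infty,0)$ on which $\zeta_\infty<0$. If $\chi>0$, any $v<-1/\chi$ will do. If $\chi=0$, then eventually $w_*<0$ and $b_1\le2K/(r-K)\to0$, so that $d_\infty=1-v$ and $\zeta_\infty=1-v^2$.

Let $\Phi(z)=\delta_*(1+F_M(\Lambda^2z))$ and $\Psi(z)=K\,R(\Lambda^2z)_{11}$. For $v\in J$, Proposition 3.4 applies with $u^2=-w$ and $y=-\Lambda^2\zeta(v)$, and $N=-\zeta(v)(K+r)/(2d(v))\to\infty$. It gives, in probability,
$$\Phi(\zeta(v))\,d(v)\to1,\qquad\Psi(\zeta(v))\,d(v)\,(b_1^{-1}-v)\to1.\tag{15}$$
By a diagonal argument we can choose deterministic realizations of the matrices $M$ such that $\lambda_1(M)\ge(1+\eta)\Lambda^2$ and (15) holds for all rational $v\in J$.

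Each of $\Phi,\Psi$ is then a nonnegative combination of $1$ and of functions $1/(x-z)$ with $x\ge1+\eta$. By (15) they are bounded at the points $\zeta(v)$, for a fixed rational $v\in J$. Hence they are locally uniformly bounded on $\operatorname{Re}z<1+\eta$. Along a subsequence they converge there to holomorphic functions $\Phi_\infty,\Psi_\infty$. Since $\zeta_\infty\le1$ on $(-\infty,0)$, the identities obtained from (15) extend by analyticity to all $v<0$.

If $b_1\to\infty$, we get $-v\,\Psi_\infty(\zeta_\infty(v))\,d_\infty(v)=1$. Letting $v\uparrow0$ gives $0=1$.

If $b_1$ stays bounded, the functions $d$ are uniformly bounded and holomorphic on a fixed disc around $0$. Then $d_\infty'(0)=-1$, and consequently $\zeta_\infty'(0)=0$. The identity $\Phi_\infty(\zeta_\infty(v))\,d_\infty(v)=1$ gives $\Phi_\infty(1)=1$, while its derivative at $0$ gives $\Phi_\infty(1)=0$.

Both cases are impossible. ∎

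### 4.2 The limit law

Fix $\nu$. For a Gaussian $(n+\nu)\times n$ matrix $G$ and fixed $j$, the vector $\sqrt n\,(s_1(G),\dots,s_j(G))$ converges in law as $n\to\infty$ [12, Theorem 1]. Call the limit $(X_1,\dots,X_j)$. For $\nu=0$ the law of $X_1$ is given by (1).

**Theorem 4.2.** *If $m-n=\nu$ is fixed and $K_1\to0$, then $n\to\infty$ and, for every fixed $j$, the singular values of $A+\sigma G$ satisfy*
$$\frac{(s_1,\dots,s_j)}{\Lambda_1}\longrightarrow\frac2{\nu+1}\,(X_1,\dots,X_j)\quad\text{in law}.$$
*For square matrices, $\mathbb P\{s_1>t\Lambda_1\}\to e^{-t/2-t^2/8}$ for all $t\ge0$.*

As in [5], we set aside a small part of the noise. Compared with that part, many singular values of the rest are negligible and can be replaced by zero. This produces a centered Gaussian block which controls the smallest singular values, a reduction in the spirit of [17].

Under the hypotheses of the theorem, (4) shows that eventually $w_*=-u_*^2<0$, with
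$$u_*^2\delta_*\to\frac r2,\qquad u_*\Lambda\to\frac r2,\qquad qu_*^4=\frac{(u_*^2\delta_*)^2}K\to\infty.\tag{16}$$
Since $qu_*^4\le\min\{n,u_*^2\}$, both $n$ and $u_*$ tend to infinity. The centers $A=0$ with $n\to\infty$ are an instance, with $u_*^2=\sqrt{n(m+1)}$. We count small singular values by
$$\mathcal N_B(\eta)=\sum_i\frac{\eta^2}{s_i(B)^2+\eta^2}.$$

**Lemma 4.3.** *Assume the hypotheses of Theorem 4.2. For $0<\varepsilon\le1/10$ there is $\rho_0=\rho_0(\varepsilon,\nu)$ with the following property. Fix $\rho\ge\rho_0$ and $L\ge0$, and let $\tau=L/u_*^2$ and $B=A+\sqrt{1-\tau}\,G$. Far enough along the sequence, with probability at least $1-\varepsilon$:*

*(a) $|\mathcal N_B(\rho/u_*)-\rho|\le\varepsilon\rho$;*

*(b) at least $\rho/2$ singular values of $B$ are below $10\rho/u_*$;*

*(c) the first $\lceil3\rho/\varepsilon\rceil$ terms of $\mathcal N_B(\rho/u_*)$ add up to at least $(1-4\varepsilon)\rho$.*

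*Proof.* On $[-2u_*^2,0)$ we have $|\delta_1'|\ge q/4$. By (16), $u_*^2\delta_1(-xu_*^2)$ tends to $+\infty$ for fixed $x>1$ and to $-\infty$ for fixed $0<x<1$.

The function $\delta_1$ of the center $A/\sqrt{1-\tau}$ is $\tilde\delta(w)=\tau+(1-\tau)\,\delta_1((1-\tau)w)$. Define $N>0$ by $N(N+\nu)=\rho^2$. It follows that the solution of $u^2\tilde\delta(-u^2)=N+\nu$ satisfies $u/u_*\to1$. The corresponding $y$ is asymptotic to $\rho^2/u_*^2$, which tends to $0$.

Apply (10) to $B/\sqrt{1-\tau}$. Note that $N/\rho\to1$ as $\rho\to\infty$, that $\mathcal N_B(\eta)$ increases with $\eta$, and that $\mathcal N_B(\eta)/\eta^2$ decreases. We obtain (a) with failure probability at most $\varepsilon/3$, for all $\rho$ above a threshold that does not depend on $L$.

For $x\ge1$, at most $2\mathcal N_B(x\eta)$ singular values lie below $x\eta$, and the others contribute at most $2x^{-2}\mathcal N_B(x\eta)$ to $\mathcal N_B(\eta)$. Use (a) at $\rho$ and at $x\rho$. The choice $x=10$ gives (b), and $x=1/\varepsilon$ gives (c). ∎

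*Proof of Theorem 4.2.* We use $O_P$ and $o_P$ for bounds in probability, which may depend on $\nu$ and $j$.

**Step 1: creating a kernel.** In law, $M=B+\sqrt\tau\,G'$, with $B$ as in Lemma 4.3 and $G'$ an independent Gaussian matrix. Let $\hat B$ be $B$ with its $k$ smallest singular values replaced by $0$, and put $\hat M=\hat B+\sqrt\tau\,G'$. Given $B$, the total variation distance between the laws of $M$ and $\hat M$ is at most
$$\|B-\hat B\|_F/\sqrt\tau\le\sqrt{k/L}\;u_*s_k(B).$$
By Lemma 4.3(b), for fixed $k$ the upper limit of the unconditional distance tends to $0$ as $L\to\infty$. So we can let $k$ and $L$ tend to infinity along the sequence, with $k<n$ and $\tau<1$, in such a way that the distance tends to $0$. It suffices to treat $\hat M$.

Given $B$, rotate so that $k+\nu$ rows of $\hat B$ vanish. Let $M'$ consist of the other $n-k$ rows of $\hat M/\sqrt\tau$, with singular values $\mu_1\le\dots\le\mu_{n-k}$. After a singular value decomposition of $M'$, the matrix $\hat M/\sqrt\tau$ becomes
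$$\tilde M=\begin{pmatrix}\Gamma&\Gamma'\\0&\Delta\end{pmatrix},\qquad\Delta=\operatorname{diag}(\mu_i).$$
Here $\Gamma$ and $\Gamma'$ are Gaussian, $\Gamma$ has size $(k+\nu)\times k$, and $\Gamma,\Gamma',\Delta$ are independent.

Put $\beta=1+\sum\mu_i^{-2}$. Given $B$, the matrix $M'^T$ is a Gaussian perturbation of a fixed $n\times(n-k)$ center. Mark the parameters of that center with a prime, so that $r'=k+1$. With probability tending to 1, Proposition 3.3 gives $\mu_1\ge\Lambda'/8$. Likewise (10) and Lemma 3.5(a), applied to that center with index 1 and parameter 2, give $\beta\ge c/\delta_*'$. By (4), with probability tending to 1,
$$\beta\mu_1^2\ge ck.\tag{17}$$

**Step 2: reduction to $\Gamma$.** For $0\le z<\mu_1^2$ let $\Omega_z=I+\Gamma'(\Delta^2-z)^{-1}\Gamma'^T$. The lower right block of $\tilde M^T\tilde M-z$ is positive definite, and its Schur complement is $\Gamma^T\Omega_z^{-1}\Gamma-z$. Also
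$$(1-z/\mu_1^2)\,\Omega_0^{-1}\preceq\Omega_z^{-1}\preceq\Omega_0^{-1}.$$
Let $z_j$ be the $j$th smallest eigenvalue of $\Gamma^T\Omega_0^{-1}\Gamma$. Counting negative eigenvalues, we find that if $z_j<\mu_1^2$ then
$$(1-z_j/\mu_1^2)\,z_j\le\lambda_j(\tilde M)\le z_j.\tag{18}$$

Rotate so that $\Gamma=\binom D0$, with $D=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$ increasing. This does not affect the conditional law of $\Gamma'$. Write $\Omega_0=\beta(I+Y)$, in blocks of sizes $k$ and $\nu$. Then
$$\beta^{-1}(\Gamma^T\Omega_0^{-1}\Gamma)^{-1}=D^{-2}+D^{-1}Y_{11}D^{-1}-D^{-1}Y_{12}(I+Y_{22})^{-1}Y_{21}D^{-1}.$$
Given $\Gamma$ and $\Delta$, the entries of $Y$ are centered with variance at most $2/(\beta\mu_1^2)$, which is $O(1/k)$ on the event (17). By Theorem 3.1 and (5), applied to $\Gamma$, we have $\operatorname{Tr}D^{-2}=O_P(k)$ and $\gamma_j^2=O_P(1/k)$.

Taking second moments of Frobenius norms, the last two terms above have norms $O_P(\sqrt k)$ and $O_P(1)$. Weyl's inequality gives $\beta z_j/\gamma_j^2\to1$ in probability. With (17) and (18), we conclude that for each fixed $j$,
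$$u_*s_j(\hat M)=(1+o_P(1))\,\Theta\,\sqrt k\,\gamma_j,\qquad\Theta=u_*\sqrt{\tau/(k\beta)}.\tag{19}$$

**Step 3: the scale.** We show that $\Theta\to1$ in probability. Lemma 4.3 with $L=0$ applies to $M$, hence to $\hat M$. It also applies to $\Gamma$, whose own $u_*$ is asymptotic to $\sqrt k$.

Fix $\eta>0$, then a small $\varepsilon$, then a large $\rho$. Suppose that $\Theta\ge1+2\eta$. Use (c) for $\hat M$ at $\rho$, then (19) for the finitely many terms involved, and then (a) for $\Gamma$ at $\rho/(1+\eta)$. Outside an event of probability $2\varepsilon+o(1)$ this gives
$$(1-4\varepsilon)\,\rho\le\frac{1+\varepsilon}{1+\eta}\,\rho,$$
which is false for small $\varepsilon$. So $\mathbb P\{\Theta\ge1+2\eta\}\to0$. Exchanging the roles of $\hat M$ and $\Gamma$ gives the same bound for $1/\Theta$.

The theorem now follows from (19), (16) and the definition of the $X_j$. ∎

## 5 Local analysis

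We return to a general $\sigma$ and write $M=A+\sigma G$. By the Eckart–Young theorem, the conic condition number attached to the matrices of rank at most $n-k$ is
$$\mathscr C_k(M)=\frac{\|M\|_F}{\sqrt{s_1^2+\dots+s_k^2}}.$$
Thus $\mathscr C_1=\mathscr C$. The usual condition number is $\kappa(M)=s_n/s_1$. Define
$$H_k(A,\sigma)=\frac12\ln\frac{\|A\|_F^2+mn\sigma^2}{\Lambda_1^2+\dots+\Lambda_k^2}.$$

**Theorem 5.1.** *For all $A\in\mathbb R^{m\times n}$ with $m\ge n$, all $\sigma>0$ and $1\le k\le n$,*
$$\mathbb E\,\big|\ln\mathscr C_k(M)-H_k(A,\sigma)\big|\le C,\qquad\mathbb E\,\Big|\ln\kappa(M)-\ln\frac{\|A\|+\sigma\sqrt m}{\Lambda_1}\Big|\le C.$$
*The difference $\mathbb E\ln\mathscr C(M)-H_1(A,\sigma)$ tends to $0$ if $K_1+m-n\to\infty$. If $K_1\to0$ with $m-n=\nu$ fixed, it tends to $-\mathbb E\ln\frac{2X_1}{\nu+1}$, which is $0.15\ldots$ for $\nu=0$.*

*Proof.* By Theorem 3.1, $\mathbb Es_i^p$ and $\Lambda_i^p$ agree up to universal factors for $p=1,2$. Hence $\sum_i\Lambda_i^2$ is comparable to $\mathbb E\|M\|_F^2=\|A\|_F^2+mn\sigma^2$. Likewise $\Lambda_n$ is comparable to $\mathbb E\|M\|$, and so to $\|A\|+\sigma\sqrt m$. Both absolute values in the statement are therefore at most $2Z+C$. Since $Z$ has an exponential tail, they have bounded means and are uniformly integrable.

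In either regime $\mathbb E\|M\|_F^2/\sigma^2\to\infty$. In the first this follows from $K_1\le r_1+2a_1^2/\sigma^2$, and in the second from $n\to\infty$. The variance of $\|M\|_F$ is at most $\sigma^2$, so $\|M\|_F^2/\mathbb E\|M\|_F^2\to1$ in probability. Theorems 4.1 and 4.2 now give the two limits. The numerical value comes from (1). ∎

It remains to check the three properties recalled in the introduction. Let $\|A\|_F=1$.

**(LA0)** By (5), $\Lambda_1\ge\sigma(\sqrt{m+1}-\sqrt n)$. This gives the smoothed bound
$$H_1\le\ln\frac{\sqrt{mn+\sigma^{-2}}}{\sqrt{m+1}-\sqrt n}.$$

**(LA1)** As $\sigma\to0$, we have $\delta_1(w)\to1$ for each $w<a_1^2$, while $\Lambda_1^2\le a_1^2+r_1\sigma^2$. So $\Lambda_1\to a_1$ and $H_1\to\ln\mathscr C(A)$.

**(LA2)** As $\sigma\to\infty$, (5) gives $H_1\to H_1(0,1)=\ln\big(\sqrt{mn}/(\sqrt{m+1}-\sqrt n)\big)$. By Theorem 5.1 this is the true average of $\ln\mathscr C$, up to $O(1)$.

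Finally, consider the two matrices in (2), with $\sigma^2=2/n$ and $n$ large. For the first, $\delta_1(w)>0$ forces $w<-1+2/n$. Hence $\Lambda_1^2\le\sigma^4/(4|w_*|)$, and together with (5) this shows that $\Lambda_1$ has order $1/n$. For the second, $\delta_1(1/2)\to3/7$, so $\Lambda_1$ has order $1$. Their local averages therefore differ by $\ln n+O(1)$.
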